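# No Pivot Rule Makes the Arrangement Method Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Koltun's arrangement method decides linear feasibility by an improving walk on the graph of the arrangement of constraint hyperplanes. This graph has polynomial diameter, and Koltun asked for a pivot rule that reaches the feasible region in polynomially many steps from a random vertex. We show that there is none. For infinitely many $d$ we construct a feasible program in general position, with $d$ variables, $O(d^{3/2})$ constraints and polynomial bit size. From all but a $2^{-\sqrt d}$ fraction of its vertices, every run of the method ends at a feasible vertex and takes at least $2^{\sqrt d/2}$ steps.

This bound concerns the method as it was defined, in which the walk stays in the affine arrangement and the rows are used as given. We also treat the variants that pass through infinity, normalize the rows, or minimize the sum of infeasibilities. For these, the diameter of any polytope is a lower bound, from almost every start, on a program with polynomially many constraints. They are therefore not polynomial unless the polynomial Hirsch conjecture holds for polytopes.

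## 1 Introduction

**Background.** A simplex algorithm cannot be faster than the shortest path from its starting vertex to the optimum. Santos [14] refuted the Hirsch bound on the length of such paths, and a disproof of the polynomial Hirsch conjecture has recently been reported (see [15]). It is therefore natural to look for a pivoting method that walks on a better graph.

Koltun [13] proposed such a method in 2005. Given $n$ inequalities $\mathbf a_i\mathbf x\le b_i$ in $\mathbb R^d$, his *arrangement method* walks on the graph $\mathcal G_H$ of vertices and bounded edges of the arrangement of their hyperplanes. Each step improves a value obtained by lifting the arrangement to the upper half of an *arrangement polytope* in $\mathbb R^{d+1}$. The method has two apparent advantages over the simplex method. Its graph has diameter $O(nd)$, and it can start at any of the $\binom nd$ vertices, so the start can be chosen at random.

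The first open problem in [13] asks for a pivot rule that reaches the feasible polyhedron $F$ in polynomially many steps from a random start. Failing that, it asks for lower bounds for particular rules.

**Results.** We answer the question negatively for all rules at once.

**Theorem 1.1.** *Let $e\ge5$ be odd, $d=e^2$ and $n=8(e+1)d$. There is a feasible program in general position, with $d$ variables, $n$ constraints and rational coefficients of bit size polynomial in $d$, that has the following property. From all but a $2^{-e}$ fraction of the vertices of $\mathcal G_H$, every run of the arrangement method on $\mathcal G_H$, with the rows as given, ends in $F$ and takes at least $2^{e/2}$ steps.*

The pivot rule may be randomized and may have unlimited computing power. Uniformly random restarts do not help either: with fewer than $2^{e/2}$ starts and steps in total, the probability of reaching $F$ is at most $2^{-e/2}$.

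Theorem 1.1 uses the confinement of the walk to the upper half of the arrangement polytope, and it uses rows of very different lengths. Both features are easy to remove from the method. Our second theorem shows that removing them brings back the diameter problem that the method was designed to avoid.

Let $\mathcal G_S\supset\mathcal G_H$ be the graph of the whole arrangement polytope. Let $\nu$ be the relative infeasibility that the method minimizes, and let $I$ be the ordinary sum of infeasibilities (see Section 2.1).

**Theorem 1.2.** *Let $P$ be a polytope of dimension $e-1\ge2$ with $m_0$ facets and diameter $D$, and let $K\ge1$. There is a feasible program in general position, with $d=e^2$ variables and $n=4(m_0+2)d$ constraints with unit normals, such that the following holds for all but a $2^{-e}$ fraction of the vertices $X$ of $\mathcal G_H$. Every walk in $\mathcal G_S$ from $X$ to $F$ with fewer than $D$ steps visits a vertex $Y$ with $\nu(Y)>K\nu(X)$. The same holds for walks in $\mathcal G_H$ with $I$ in place of $\nu$.*

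**Corollary 1.3.** *Suppose that the diameter of a polytope is not bounded by any polynomial in its number of facets. Then for every $c$ there are feasible programs with unit normals and arbitrarily large $n$ on which, from all but a $2^{-\Omega(n^{1/3})}$ fraction of the vertices of $\mathcal G_H$, every walk to $F$ that decreases $\nu$ in $\mathcal G_S$, or decreases $I$ in $\mathcal G_H$, has more than $n^c$ steps.*

The hypothesis is the failure of the polynomial Hirsch conjecture for polytopes. We know the disproof only through the account in [15], so we keep it as a hypothesis. Neither theorem depends on it.

**Historical precedents.** Hazan and Megiddo [9] showed that the arrangement method is equivalent to a simplex method on a Phase I problem. This identifies the method, but gives no lower bound from a random start. A bad example for the simplex method supplies a bad starting vertex, whereas a random vertex of its arrangement may lie far outside the polytope. Lemma 3.1 closes this gap.

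Lower bounds for particular simplex rules go back to Klee and Minty [11]; see [2, 6], and [7] for the criss-cross method. Black and Xue [4] construct polytopes on which all coherent monotone paths are exponentially long. The diameter of arrangement graphs is surveyed in [1].

Our long path runs along a subdivided Klee–Minty cube, which is a deformed product in the sense of [2]. The auxiliary constraints in Lemma 3.1 are modeled on lexicographic extensions of oriented matroids [3]. We remove degeneracies in the manner of Emiris and Canny [5].

**Organization of this paper.** Section 2 restates the method and sets up a limiting argument. Section 3 shows how to place almost all vertices of an arrangement near a few prescribed points. Section 4 proves Theorem 1.1. Section 5 proves Theorem 1.2 and its corollary, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 The Method in Homogeneous Form

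We describe a program by linear forms $\ell_1,\dots,\ell_n$ and $h\ne0$ on a space of dimension $d+1$. The task is to satisfy all $\ell_i\ge0$ on the affine space $h=1$. In the usual coordinates, $h=x_{d+1}$ and $\ell_i=b_ix_{d+1}-\mathbf a_i\mathbf x$. *General position* means that any $d+1$ of these $n+1$ forms are linearly independent.

A *vertex* is a unit vector $X$ at which $d$ of the forms $\ell_i$ vanish. We write $Z(X)$ for the set of their indices. Two vertices are adjacent in $\mathcal G_S$ if their index sets share exactly $d-1$ elements and no $\ell_i$ is positive at one and negative at the other. The graph $\mathcal G_H$ is the subgraph induced by the vertices with $h>0$.

The arrangement polytope is $\{x:\sum_i|\ell_i(x)|\le1\}$. Its graph is $\mathcal G_S$, and the objective of the method is $\sum_i\ell_i$ [13, Section 2]. Write $t^\pm=\max(\pm t,0)$. The value of a vertex is then $1-2\nu(X)$, where

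$$\nu(X)=\frac{\sum_i\ell_i(X)^-}{\sum_i|\ell_i(X)|}.$$

On $\mathcal G_H$ we also define $I(X)=\sum_i\ell_i(X)^-/h(X)$.

A neighbor is *improving* if it has smaller $\nu$. A *run* is a path in $\mathcal G_H$ that moves to an improving neighbor for as long as $\mathcal G_H$ contains one. Every pivot rule for the procedure of [13, Figure 5] produces a run. Since a nonoptimal vertex of a polytope has a better neighbor, we have:

> (N) If the program is feasible and $\nu(X)>0$, then $X$ has an improving neighbor in $\mathcal G_S$.

This neighbor need not belong to $\mathcal G_H$, so we will have to prove separately that our runs end in $F$.

### 2.2 Limits of Programs

We will use families of programs with a parameter $\delta\to0$. The form $h$ is fixed, and each $\ell_i$ is a positive multiple of a form that converges to a nonzero *limit form*.

A vertex is named by its index set and the sign of $h$. After passing to a subsequence, we may assume that the graph, the signs of the forms at the vertices, and the order of the values of $\nu$ do not depend on $\delta$. We may also assume that each vertex $X$ converges to a unit vector $\bar X$. The following facts are immediate from continuity and the definition of adjacency.

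- **(L1)** The limit forms indexed by $Z(X)$ vanish at $\bar X$.
- **(L2)** If $X$ and $Y$ are adjacent, no limit form is positive at one of $\bar X,\bar Y$ and negative at the other.
- **(L3)** Suppose exactly $d$ limit forms vanish at a unit vector, and they are independent. Then that vector is the limit of a unique vertex. If two such vectors share exactly $d-1$ vanishing forms, and no limit form is positive at one and negative at the other, then the two vertices are adjacent.

## 3 Controlling the Starting Vertex

Adding many hyperplanes near one point makes a random vertex likely to be near that point. With polynomially many hyperplanes, however, this argument leaves an inverse polynomial probability of failure, and restarts would overcome it. We instead take $e$ copies of a program and arrange that a start is under control as soon as it avoids one copy and does not overdetermine any.

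Let $d=e^2$ and $\mathcal V=(\mathbb R^e)^e\times\mathbb R$. A point of $\mathcal V$ is written $(x_1,\dots,x_e,z)$, and $x_j$ is its $j$th *block*. A form $f$ on $\mathbb R^e\times\mathbb R$ has a *copy* $f(x_j,z)$ in each block. For $u\in\mathbb R^e$, let $u_j\in\mathcal V$ have $j$th block $u$ and all other coordinates zero.

**Lemma 3.1.** *Let $f_1,\dots,f_m$ be forms on $\mathbb R^e\times\mathbb R$, where $m\ge e\ge2$. Let $u\ne0$, and let $h$ be a form on $\mathcal V$ that is positive at every $u_j$. Put $n=4md$, and list the $me$ copies of the $f_i$ together with $n-me$ repetitions of the form $z$.*

*There is a family of* good *$d$-subsets of the list, depending only on $m$ and $e$ and containing all but a $2^{-e}$ fraction of the $d$-subsets, with the following property. For every $\varepsilon>0$, the listed forms can be perturbed by at most $\varepsilon$ into general position so that each vertex of $\mathcal G_H$ with a good index set lies within $\varepsilon$ of some $u_j/\|u\|$.*

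*Proof.* Call a $d$-subset good if it contains no copy from some block and at most $e$ copies from every block. A random $d$-subset contains $s$ prescribed elements with probability at most $(d/n)^s=(4m)^{-s}$. It therefore meets all blocks with probability at most $4^{-e}$. It has more than $e$ elements in some block with probability at most $e\,4^{-e-1}$. The sum is at most $2^{-e}$.

We perturb in three stages. First add $\alpha(1,i,\dots,i^{e-1})$ to the $\mathbb R^e$-part of $f_i$. The determinant of any $e$ of these parts is a polynomial in $\alpha$ whose leading coefficient is a Vandermonde determinant. Hence, for small $\alpha>0$, any set of copies with at most $e$ from each block is independent.

Next choose coordinates $c_0=z,c_1,\dots,c_d$ on $\mathcal V$ in which $u_1,\dots,u_e$ are the last $e$ basis vectors. Replace the repetitions of $z$ by

$$q_\tau=\sum_{i=0}^d(\kappa\tau)^i c_i,\qquad \tau=1,\dots,n-me.$$

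Consider a good subset, consisting of a set $J$ of copies and of $s=d-|J|$ forms $q_\tau$. The common kernel $W$ of $J$ has dimension $s+1$. Define the *order* of a nonzero vector as the index of its first nonzero coordinate. Choose a basis $v_0,\dots,v_s$ of $W$ with orders $o_0<\dots<o_s$ and leading coordinates $1$.

The subset misses some block, so $W$ contains some $u_j$. Thus $o_s>d-e$, and $v_s$ lies in $U=\operatorname{span}(u_1,\dots,u_e)$. Each form in $J$ is nonzero on at most one $u_j$, so $W\cap U$ is spanned by the vectors $u_j$ that it contains. It follows that $v_s$ is the last of these vectors.

We have $q_\tau(v_i)=\kappa^{o_i}(\tau^{o_i}+O(\kappa))$. Let $M_i$ be the minor of the $s\times(s+1)$ matrix $(q_\tau(v_i))$ that omits column $i$. Then

$$M_i=\kappa^{o_0+\dots+o_s-o_i}\,\bigl(V_i+O(\kappa)\bigr).$$

Here $V_i$ is a generalized Vandermonde determinant with distinct positive nodes and distinct exponents, so $V_i\ne0$. For small $\kappa>0$, the kernel of the good subset is the line spanned by $\sum_i(-1)^iM_iv_i$. Since $M_i/M_s\to0$ for $i<s$, this line tends to $\mathbb Rv_s$ as $\kappa\to0$. The condition $h>0$ selects its positive half.

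Finally, in coordinates on $\mathcal V$ whose last member is $h$, add $\gamma(1,i,\dots,i^d)$ to the $i$th form. For small $\gamma>0$ this gives general position, by the same Vandermonde argument as in the first stage. It moves the good vertices arbitrarily little. □

We call the vertices of $\mathcal G_H$ with good index sets *good starts*.

## 4 The Lower Bound

The construction has three ingredients. Every shortcut in a Klee–Minty cube is made to pass through $h<0$, where a run cannot follow it. Each block gets an entrance that leads only to the beginning of the long path. Finally, the block that leaves its entrance last has to traverse the whole path.

### 4.1 A Subdivided Cube

Write $e=2k+1$ and $E=2^{k+1}-2$. On $\mathbb R^e$ use coordinates $y_1,\dots,y_k,w_1,\dots,w_k,\lambda$. Put $y_0=0$ and $g_i=2^{i-1}\lambda-y_{i-1}$. Let $C$ be the cone defined by the $4k$ inequalities

$$g_i\pm y_i\ge0,\qquad w_i+g_i\pm y_i\ge0\qquad(1\le i\le k),$$

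and let $B=C\cap\{\lambda=1\}$. The *position* and the *depth* are the linear forms

$$p=y_k+(2^k-1)\lambda,\qquad \omega=-\sum_iw_i .$$

**Lemma 4.1.**

(i) *$B$ is a simple polyhedron. At its vertices, $p$ and $\omega$ are integers in $[0,E]$. The cone $C$ is generated by these vertices and the unit vectors in the directions $w_i$.*

(ii) *Exactly one vertex $a^-$ has $p=0$, and exactly one vertex $a^+$ has $p=E$. Both have depth $0$. On the bounded edges at $a^+$ we have $\omega=E-p$.*

(iii) *The positions of adjacent vertices of depth at most $1$ differ by at most $1$.*

(iv) *Every vertex $a\ne a^+$ of depth at most $1$ has a neighbor of position $p(a)+1$ and depth $1-\omega(a)$.*

*Proof.* By induction, $|y_i|\le2^i-1$ and $1\le g_i\le2^i-1$ on $B$. Given the earlier coordinates, $(y_i,w_i)$ ranges over the region $|y_i|\le g_i$, $w_i\ge|y_i|-g_i$. This region has three vertices. At most two of its four inequalities are tight at any point, and they are independent.

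Hence $B$ is simple. Its vertices correspond to strings $s\in\{-1,0,1\}^k$ through $y_i=s_ig_i$ and $w_i=|y_i|-g_i$. A bounded edge changes one $s_i$ by one. The depth of a vertex is $\sum_{s_i=0}g_i$. On $C$ we have $\lambda\ge|y_1|$, and $\lambda=0$ forces $y=0$ and $w\ge0$. This proves (i).

The equality $|y_k|=2^k-1$ forces $s_1=\dots=s_{k-1}=-1$ and $s_k\ne0$, which identifies $a^\pm$. Changing $s_i$ between $0$ and $\pm1$ changes $y_i$ by $g_i$ in absolute value. It changes $y_k$ by the same amount if all later entries of $s$ are nonzero, and leaves $y_k$ fixed otherwise. The endpoint with $s_i=0$ has depth at least $g_i$, with equality if $s_i$ is its only zero. This gives (ii), (iii), and the case $\omega(a)=1$ of (iv).

For the remaining case we construct a path through all vertices of depth $0$, along which the depth alternates between $0$ and $1$ and $y_k$ increases by one at each step. For $k=0$ it is a single point. Given the path for $k-1$, follow it with $s_k=-1$. At its end $g_k=1$. Change $s_k$ to $0$ and then to $1$, and follow the path backwards. □

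### 4.2 The Program

Put $\eta=1/(10eE)$ and $\Lambda=2eE/\eta=20e^2E^2$. Define the forms

$$T=4E\lambda-p-\eta\omega-(3E+\eta^2)z,\qquad S=2E\lambda-p-\tfrac{\eta}{4}\omega.$$

They satisfy

$$T-2S=p-\tfrac\eta2\omega-(3E+\eta^2)z.\tag{1}$$

Checking the generators in Lemma 4.1(i) shows that $S>0$ on $C\setminus\{0\}$. The same check gives:

> (P) If $\rho\ge\frac12$ and $0<\sigma\le\eta$, then $\rho p-\sigma\omega\ge0$ on $C$, with equality only on the ray through $a^-$.

We use $m=4k+4=2e+2$ *block forms*, so that $n=4md$ is as in Theorem 1.1. They are:

- the *hard* forms, namely the $4k$ forms that define $C$, the form $\lambda-z$, and a form $f_0$;
- the *target* form $-T$;
- the *entrance* form $\Lambda z-\lambda$.

The form $f_0$ serves to fix the denominator of $\nu$. We set

$$f_0=MS-(\text{sum of the other hard forms})-\frac{n-me}{e}\,z,$$

with $M$ so large that $f_0(x,z)>0$ whenever $x\in C\setminus\{0\}$ and $0\le z\le\lambda$.

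A subscript $j$ on one of $T,S,p,\omega,\lambda$ denotes its copy in block $j$. Let

$$h=\tfrac32z+\sum_{j=1}^e(\eta\lambda_j-\omega_j).$$

Apply Lemma 3.1 with $u=a^-$ and $\varepsilon=\delta^2$, noting that $h(u_j)=\eta>0$. Then multiply the perturbed target forms by $\delta$ and the perturbed entrance forms by $\delta^2$. We analyze the resulting programs as $\delta\to0$, following Section 2.2.

Let $R=C\cap\{\lambda\ge1\}$. With $z=1$, the block forms define hyperplanes in $\mathbb R^e$. A *state* is a point of $R$ that lies on $e$ of them.

**Lemma 4.2.** *The block hyperplanes through any point of $R$ have independent normals. Every state is of one of three kinds:*

- raised: *a point $\Lambda a$, where $a$ is a vertex of $B$;*
- open: *a vertex $a\ne a^+$ of $B$;*
- finished: *the vertex $a^+$, or a point with $T=0$ on an edge of $R$ at $a^+$.*

*A state is finished if and only if $T\le0$ there. Finished states have $|\omega|\le\eta$ and $\lambda\le2$. Open and finished states have $S\le5E$.*

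*Proof.* The form $f_0$ does not vanish on $R$. Since $B$ is simple, independence holds for the facets of $R$ together with the hyperplane $\lambda=\Lambda$. This hyperplane subdivides $R$ into two pointed polyhedra, whose vertices are the points $a$ and $\Lambda a$.

At a point $\lambda a$ we have

$$T=3E(\lambda-1)+\lambda\bigl(E-p(a)-\eta\,\omega(a)\bigr)-\eta^2.$$

So $T$ is negative at $a^+$ and positive at all the other vertices. It therefore vanishes identically on no face, which gives independence in general. By (1) and (P), $T$ increases along every unbounded edge. Thus the hyperplane $T=0$ meets only edges at $a^+$.

On a bounded edge of $B$ the meeting point has $\omega=\eta^2/(1-\eta)$, by Lemma 4.1(ii). On an unbounded edge of $B$ it has $\omega=-\eta$. On the edge $\{\lambda a^+\}$ it has $\omega=0$ and $\lambda=1+\eta^2/(3E)$. The stated bounds follow. □

### 4.3 The Vertices a Run Can Visit

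Let $Q\subset\mathcal V$ be the cone on which $x_j\in C$ and $\lambda_j\ge z\ge0$ for all $j$. On $Q\setminus\{0\}$ define

$$\Phi=\frac{\sum_jT_j^+}{\sum_jS_j}.$$

The *cost* of a vertex $X$ is $M\nu(X)/\delta$. We call $X$ *low* if the upper limit of its cost is at most $2$. A low vertex is *remote* if $z(\bar X)=0$ and *regular* otherwise. When $z(\bar X)>0$ we rescale $\bar X$ so that $z=1$.

**Lemma 4.3.**

(i) *Good starts are low and remote. Every low vertex has $\bar X\in Q$ and $\Phi(\bar X)\le2$.*

(ii) *A remote vertex has $h(\bar X)>0$ and $\nu(X)>0$. Each of its regular neighbors has a raised block.*

(iii) *The limit of a regular vertex is an $e$-tuple of states. Every $e$-tuple of states is the limit of a vertex $X$, whose cost tends to $\Phi(\bar X)$. For this vertex, $\nu(X)=0$ if and only if all blocks are finished.*

(iv) *If a regular vertex has a raised block, then every raised block is at $\Lambda a^-$, $h(\bar X)>0$, and $\Phi(\bar X)\ge\frac32$.*

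(v) *If a regular vertex has no raised block, then $\Phi(\bar X)\le\frac12$. Such a vertex belongs to $\mathcal G_H$ if and only if the depths of its open blocks sum to at most $1$.*

*Proof.* (i) If the cost is bounded, the total violation tends to zero, so $\bar X\in Q$. Whenever $\bar X\in Q$, the choice of $f_0$ makes the denominator of $\nu$ tend to $M\sum_jS_j(\bar X)$. The target forms then contribute $\Phi(\bar X)+o(1)$ to the cost. This proves the second claim.

A good start is within $\delta^2$ of some $u_j/\|u\|$, so all its other violations are $O(\delta^2)$. Its cost tends to $\Phi(u_j)=2$.

By (1), every low vertex satisfies, in the limit,

$$\sum_j\bigl(p_j-\tfrac\eta2\omega_j\bigr)\le4eEz.\tag{2}$$

The terms on the left are nonnegative by (P).

(ii) If $z=0$, then (2) and (P) show that $\bar X$ is a nonnegative combination of the $u_j$. Hence $h(\bar X)>0$ and $\Phi(\bar X)=2$, and the latter gives $\nu(X)>0$. Some entrance form $\Lambda z-\lambda_j$ is negative at $\bar X$. By (L2), a regular neighbor has $\lambda_j\ge\Lambda$. Its $j$th block is a state by (iii), and so is raised.

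(iii) At a point of $Q$ with $z=1$, the vanishing limit forms are independent, and there are at most $e$ in each block. By (L1), a regular vertex has exactly $e$ in each block.

Conversely, (L3) supplies a vertex $X$ for each tuple of states. The limit forms that vanish at $\bar X$ are exactly those indexed by $Z(X)$. Every constraint therefore has the same sign at $X$ as its limit form has at $\bar X$. In particular, only target and entrance constraints can be violated, and none is violated precisely when all blocks are finished. The entrance constraints contribute $O(\delta)$ to the cost, so the cost tends to $\Phi(\bar X)$.

(iv) A block at $\Lambda a$ with $a\ne a^-$ contributes more than $\Lambda/2>4eE$ to the left side of (2), which is impossible. All blocks therefore have $\omega\le E$, and $h\ge\eta\Lambda-eE>0$.

A block at $\Lambda a^-$ has $T^+-\frac32S\ge E\Lambda-4E$. An open or finished block has $T^+-\frac32S\ge-8E$. The sum over all blocks is positive, so $\Phi\ge\frac32$.

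(v) An open block has $T-\frac12S=-\frac12p-\frac78\eta\omega-\eta^2<0$, and a finished block has $T^+=0$. Thus $\Phi\le\frac12$.

Let $\Omega$ be the total depth of the open blocks, which is an integer. By Lemma 4.2, $h(\bar X)$ differs from $\frac32-\Omega$ by at most $3e\eta<\frac12$. □

### 4.4 Every Run Succeeds

All vertices on a run from a good start are low, and so are their improving neighbors.

**Lemma 4.4.** *Every low vertex $X$ of $\mathcal G_H$ with $\nu(X)>0$ has an improving neighbor in $\mathcal G_H$.*

*Proof.* The tuple $(a^+,\dots,a^+)$ gives a feasible vertex of $\mathcal G_H$, so (N) applies. If $X$ is remote, take any improving neighbor in $\mathcal G_S$. It is remote or has a raised block, and so it lies in $\mathcal G_H$ by Lemma 4.3(ii) and (iv).

Now let $X$ be regular. Put $\theta=\Phi(\bar X)$, and consider the convex function $G=T^+-\theta S$ on $R$. Its values at the blocks of $\bar X$ sum to zero. Suppose that we move one block to another state, along an edge of the arrangement of block hyperplanes, and that $G$ decreases. Then $\Phi$ decreases. By (L3) and Lemma 4.3(iii), the new tuple gives an improving neighbor of $X$. It remains to find such a move that keeps $h>0$.

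*Case 1: no block is raised.* Some block is open, and the depths of the open blocks sum to at most $1$. Choose the open block of depth $1$ if there is one, and any open block otherwise. Move it along the edge given by Lemma 4.1(iv), stopping at $T=0$ if the edge leads to $a^+$.

Over the full edge, $T-\theta S$ changes by at most $-(1-\theta)+\eta<0$. Hence $G$ decreases during the move. The open blocks still have total depth at most $1$, and Lemma 4.3(v) applies.

*Case 2: some block is raised, and every block is at $a^-$ or $\Lambda a^-$.* By (1), $\theta<2$. Move a raised block to $a^-$. This changes $G$ by $-(4-2\theta)E(\Lambda-1)<0$. All depths remain zero, so $h>0$.

*Case 3: some block is raised, and another is at a state $x\notin\{a^-,\Lambda a^-\}$.* Here $\frac32\le\theta\le2$, and

$$T-\theta S=(4-2\theta)E\lambda+(\theta-1)p-\eta\bigl(1-\tfrac\theta4\bigr)\omega-3E-\eta^2.$$

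By (P), $G(x)\ge(T-\theta S)(x)>(T-\theta S)(a^-)=G(a^-)$. By convexity, $G$ decreases from $x$ in the direction of $a^-$.

The $e$ hyperplanes through $x$ cut its neighborhood into orthants, on each of which $G$ is affine. The direction of $a^-$ lies in one of the closed orthants that are locally contained in $R$. Hence $G$ decreases along one of the edges of that orthant. The edge is bounded, because $G\ge T-2S\ge-4E$ on $R$. Move the block along it. The raised block stays in place, so $h>0$ by Lemma 4.3(iv). □

### 4.5 Every Run Is Long

**Lemma 4.5.** *Every run from a good start ends in $F$ and has at least $E$ steps.*

*Proof.* Let $X_0,\dots,X_L$ be the run. By Lemma 4.4 it ends in $F$. Thus $X_L$ is regular and all its blocks are finished.

Let $X_i$ be the last vertex that is remote or has a raised block. It exists because $X_0$ is remote. By Lemma 4.3(ii), $X_i$ cannot be remote, so one of its blocks, say block $j$, is at $\Lambda a^-$.

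In a step between regular vertices, each block keeps at least $e-1$ of its $e$ hyperplanes. Block $j$ is not raised at $X_{i+1}$, so it has left the entrance hyperplane and kept the other $e-1$. It is therefore at $a^-$, with position $0$.

From then on no block is raised, and by Lemma 4.3(v) every open block has depth at most $1$. While block $j$ is open, it can move only along edges of $R$. Each move to another open state increases its position by at most $1$, by Lemma 4.1(iii). Its first move to a finished state is along an edge of $B$ that ends at $a^+$. By the same lemma, that move starts at position at least $E-1$. Block $j$ therefore moves at least $E$ times. □

*Proof of Theorem 1.1.* Since $E\ge2^{e/2}$ for $e\ge5$, only the bit size remains to be checked.

The constants $E,\eta,\Lambda,M$ and the coordinate changes in Lemma 3.1 can be taken rational, of polynomial bit size. The coefficients of the program are then polynomials in the four parameters $\delta,\alpha,\kappa,\gamma$, of polynomial degree and bit size.

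By Cramer's rule, general position, the graph, the signs of all forms at all vertices, and the order of the values of $\nu$ are determined by the signs of finitely many further polynomials in these parameters. These too have polynomial degree and bit size. Their signs stabilize when the parameters are chosen in the order listed, each sufficiently small given the earlier ones.

We may take the sequence of programs analyzed above within this stable range. Lemma 4.5 then holds for every choice of parameters that gives the stable signs. Cauchy's lower bound on the nonzero roots of a polynomial, applied to one parameter at a time, provides such a choice in which all four parameters are of the form $2^{-\mathrm{poly}(d)}$. □

## 5 Walks on the Whole Arrangement Polytope

### 5.1 The Diameter of a Polytope as a Lower Bound

We can no longer give the target constraint a small weight. We replace it by two almost opposite constraints whose sum is small.

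*Proof of Theorem 1.2.* We may assume that $P$ is simple, since a suitable perturbation of its facets does not decrease its diameter [12]. Choose vertices $u$ and $v$ at distance at least $D$. Identify the points of $P$ with the rays of the cone over $P$ in $\mathbb R^e$.

Choose a form $z$ that vanishes at $u$ and is positive on the rest of $P$. Take coordinates $(x,z)$ with $x\in\mathbb R^{e-1}$. Choose a form $T$ that is negative at $v$ and positive at all other vertices.

A block has coordinates $(x,t)\in\mathbb R^e$. The block forms are the $m_0$ facet forms of $P$ and the two forms

$$-t,\qquad t-\delta T.$$

Let $h$ be the sum of all copies of the facet forms. Apply Lemma 3.1 with $\varepsilon=\delta^2$, taking as the distinguished vector a generator of the ray $u$, with $t=0$.

For small $\delta$ the program is feasible. Indeed, put every block at one interior point of $P$ with $T<0$, and set $t=\delta T/2$.

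The two perturbed $t$-forms of block $j$ sum to $-\delta T_j+O(\delta^2)$. Consequently:

> (T) If both $t$-forms of block $j$ vanish at $X$, then $T_j(\bar X)=0$. If both are nonnegative at $X$, then $T_j(\bar X)\le0$.

Now scale the rows to have unit normals. Every limit form is nonzero and vanishes at some $u_j$, so none is a multiple of $h$. The scaling factors therefore tend to positive limits.

Suppose that, for arbitrarily small $\delta$, some walk $X_0,\dots,X_L$ with $L<D$ leads from a good start to $F$, and that $\nu$, or $I$, never exceeds $K$ times its initial value. Pass to a subsequence on which the walk is the same.

The start tends to some $u_j/\|u\|$, where all limit forms are nonnegative and $h>0$. So $\nu(X_0)$ and $I(X_0)$ tend to zero. It follows that all limit forms are nonnegative at every $\bar X_l$. In each block of $\bar X_l$ we thus have $t=0$, and $(x,z)$ lies in the cone over $P$.

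If $z(\bar X_l)=0$, every block is a nonnegative multiple of $u$, and at least one is nonzero. This is the case for $l=0$. By (T) it is not the case for $l=L$. Let $i$ be the last index with $z(\bar X_i)=0$, and let $j$ be a nonzero block of $\bar X_i$. For $l\ge i$, block $j$ of $\bar X_l$ represents a point $q_l\in P$, and $q_i=u$.

Let $l>i$. By (L1), $Z(X_l)$ consists of copies of block forms. A block contributes at most $e-1$ facet forms. If it contributes both $t$-forms, then by (T) its point is not a vertex of $P$, and it contributes at most $e-2$ facet forms. Each block thus contributes at most $e$ forms, and hence exactly $e$. In particular, $q_l$ is a vertex of $P$ whenever $T(q_l)\ne0$.

Let $i'$ be the first index after $i$ with $T(q_{i'})\le0$. It exists by (T). For $i\le l<i'$, the set $Z(X_l)$ contains at least $e-1$ of the $e$ forms that block $j$ contributes to $Z(X_{l+1})$. These do not include both $t$-forms, since $T(q_l)>0$. So $q_l$ and $q_{l+1}$ share at least $e-2$ facets, and they lie on a common edge of $P$.

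The points $q_i,\dots,q_{i'-1}$ are vertices. The last of the edges contains a point with $T\le0$, so it ends at $v$. Hence the distance from $u$ to $v$ is at most $i'-i\le L<D$, a contradiction. □

*Proof of Corollary 1.3.* Take a polytope with $m$ facets and diameter $D>m^{4c}$, where $m$ is large. Its product with an $m$-simplex has dimension $\Theta(m)$, has $2m+1$ facets, and has diameter at least $D$. Apply Theorem 1.2 to the product with $K=1$. This gives $e=\Theta(m)$ and $n=\Theta(m^3)$. □

One should not expect a bound as large as that of Theorem 1.1 on $\mathcal G_S$. At vertices with $\nu<\frac12$, the walk is the simplex method for minimizing $\sum_is_i$ subject to $s_i\ge0$, $s_i\ge-\ell_i(x)$ and $\sum_i\ell_i(x)=1$. This program has $2n$ inequalities. In the absence of ties, Kalai's bound [10] gives an improving path of length $n^{O(\log n)}$.

### 5.2 Rescaling the Rows

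Multiplying the rows by factors in $[1,\sqrt K]$ changes $\nu$ and $I$ by a factor of at most $\sqrt K$. On the program of Theorem 1.2, improving walks from good starts therefore still need $D$ steps after any such rescaling.

The program depends on $K$. For the objective $I$ this dependence cannot be avoided in general, as the next observation shows. It is close to Koltun's diameter argument [13] and to the short admissible pivot sequences of Fukuda and Terlaky [8].

**Observation 5.1.** *For every feasible program in general position and every vertex of $\mathcal G_H$, the rows can be rescaled by positive factors so that some walk of at most $d(n-d)$ steps from that vertex reaches $F$ and decreases $I$ at each step.*

*Proof.* Maintain a set $N$ of constraints that are tight at the current vertex $x$ and whose common flat $A$ meets $F$. Initially $N=\emptyset$.

Suppose $x\notin F$, so that $|N|<d$. Move along a segment from $x$ to a point of $F\cap A$, and let $i$ be a last violated constraint to become satisfied. Its hyperplane meets $F\cap A$. By general position it also meets each line of the arrangement through $x$ in $A$. Walk to it along one such line, in at most $n-d$ steps, and add $i$ to $N$.

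There are at most $d$ rounds. In each round the violation of the chosen constraint strictly decreases, while the constraints chosen earlier stay tight. Give the chosen constraints sufficiently rapidly decreasing weights, in the order of their choice, and give all others a much smaller weight. Then every step decreases $I$. □

## 6 Open problems

1. **The exponent.** In terms of the number of constraints, Theorem 1.1 gives $2^{\Omega(n^{1/3})}$ steps from all but a $2^{-\Omega(n^{1/3})}$ fraction of the starts. Can both exponents be made linear in $n$?

2. **Choosing the weights.** Our bounds do not cover algorithms that rescale the rows by unbounded factors computed from the input. Observation 5.1 shows that a good scaling exists for the sum of infeasibilities, but its proof uses a feasible point. Can such a scaling be found, or approached during the walk, in strongly polynomial time?

3. **Choosing the start.** We have treated starts drawn uniformly from $\mathcal G_H$. Do similar bounds hold for distributions that depend on the coefficients, such as sampling a basis with probability proportional to its squared determinant? Do they hold for walks on $\mathcal G_S$ that begin with $h<0$?
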